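# Exact lower bounds for bandwidth selection when the density vanishes at the ends of its support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the optimal bandwidth of a kernel density estimator can be estimated near a compactly supported density that vanishes like the power $\beta>0$ of the distance to an endpoint. The kernel is a smooth, symmetric and rapidly decreasing density. Suppose that the underlying density has more than $s_\beta=\min(6\beta+3,17)/4$ derivatives inside its support, in a weighted Hölder sense. Then the local minimax relative error has order $n^{-1/4}$ for $\beta<3/2$, $n^{-(3\beta-2)/10}$ for $3/2<\beta<7/3$, and $n^{-1/2}$ for $\beta>7/3$, with logarithmic factors at the two transitions. We find the exact constants, and one selector that attains them for bounded losses without knowing the support, $\beta$ or the smoothness. With fewer than $s_\beta$ derivatives these rates are unattainable. For $5/2<\beta<15/4$, the root-$n$ Fourier series selector of Tenreiro (2011) loses its rate, both with $o(n^{1/5})$ deterministically chosen terms and with $O(n^{1/10})$ terms chosen from the data.

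KEYWORDS: Bandwidth selection, kernel density estimation, local minimax bound, beta densities, Fourier series based selectors.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ that vanishes outside a compact interval $[a,b]$, and consider the kernel estimator
$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(\cdot)=K(\cdot/h)/h .$$
Throughout, $K$ is a symmetric density in the Schwartz class, such as the Gaussian density. We put $k_0=\int K^2$ and $k_j=\int u^jK(u)\,du$ for $j\geq1$. We denote by $h_0=h_0(f)$ any minimizer over $h>0$ of the mean integrated square error $\mathrm E\|f_n-f\|_2^2$, and we judge a selector $\hat h$ by its relative error $\hat h/h_0-1$.

For densities that are smooth on the whole line, the limits of this problem are known. Least squares cross-validation has relative error of order $n^{-1/10}$ (Hall and Marron 1987). The best rate is $n^{-1/2}$ (Hall and Marron 1991), and Fan and Marron (1992) found the best constant. Root-$n$ selectors were given by Hall et al. (1991), Chiu (1991) and Hall et al. (1992). With $\theta_r=\int(f^{(r)})^2$, the direct plug-in selectors start from the approximations
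$$h_1=\Big(\frac{k_0}{k_2^2\theta_2n}\Big)^{1/5},\qquad h_2=h_1+\frac{k_4\theta_3}{20k_2\theta_2}\,h_1^3 . \tag{1}$$
Tenreiro (2011) inserted in (1) the Fourier series estimators of Laurent (1997). He proved that the selector based on $h_2$ attains the Fan–Marron bound when $f$ has compact support and more than $9/2$ derivatives on $\mathbb R$.

These two assumptions force $f$ to vanish at $a$ and $b$ to an order above $9/2$. Many familiar densities do not. Indeed, six of the nine beta mixtures in Tenreiro's simulation study vanish only to order three at an endpoint. We therefore ask how far the order of vanishing can be lowered, and what replaces the Fan–Marron bound beyond that point.

Earlier work on non-smooth densities describes the error of $f_n$ (van Eeden 1985, Cline and Hart 1991) or the behaviour of particular selectors. The closest is van Es (1992), who obtained the limit law of the cross-validation bandwidth for densities with jumps or kinks; for kinks the rate is $n^{-1/8}$. Van Es and Hoogstrate (1997) studied plug-in selectors for non-smooth densities. Kabgani and Lotfian (2026) proved consistency of a plug-in selector when $f''$ exists weakly and is square integrable. Duval and Schmisser (2024) used variable bandwidths to estimate densities with singularities of beta type. We know of no exact lower bound for bandwidth selection in this setting.

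We show that the critical order of vanishing is $7/3$. Above it, the Fan–Marron bound is attainable given enough interior smoothness, although $f$ need not have three derivatives on $\mathbb R$. At and below it, no selector is locally uniformly root-$n$ consistent, however smooth $f$ is inside its support. For a kink at an endpoint the optimal rate is $n^{-1/4}$, the square of the rate of cross-validation.

Section 2 states the lower bounds, and Section 3 constructs a selector that attains them. Section 4 compares it with the Fourier series based selectors. The proofs are in Section 5.

## 2 Lower bounds for the relative error

Let $d(x)=\min(|x-a|,|x-b|)$. Let $\beta>0$ and $s=p+\alpha$, where $p\geq0$ is an integer and $0<\alpha\leq1$. For a function $g$ that vanishes outside $]a,b[$ and is $p$ times differentiable inside, let $\|g\|_{\beta,s}$ be the least $C$ such that
$$|g^{(k)}(x)|\leq Cd(x)^{\beta-k}\quad(0\leq k\leq p),\qquad |g^{(p)}(y)-g^{(p)}(x)|\leq Cd(x)^{\beta-s}|y-x|^\alpha$$
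whenever $a<x<b$ and $|y-x|\leq d(x)/2$. Lowering $\beta$ or $s$ weakens this norm. Put
$$\gamma=\min(\beta,7/3),\qquad \lambda=\min(2\beta+2,5),\qquad s_\beta=(6\gamma+3)/4 .$$

For $s>s_\beta-1/4$, let $\mathcal F_{\beta,s}$ be the set of densities $f$ with $\|f\|_{\beta,s}<\infty$ for which the limits
$$\kappa_a=\lim_{x\downarrow0}x^{-\beta}f(a+x),\qquad \kappa_b=\lim_{x\downarrow0}x^{-\beta}f(b-x)$$
exist. When $\beta\leq7/3$ we also require $\kappa_a+\kappa_b>0$. We write $\mu_r=\kappa_a^r+\kappa_b^r$.

A finite beta mixture whose smallest shape parameter is $\beta+1$ belongs to $\mathcal F_{\beta,s}$ for every admissible $s$. The densities of smoothness $s>4$ in Theorem 1 of Tenreiro (2011) belong to $\mathcal F_{3,s}$.

Let $B_f(h)=\|K_h*f-f\|_2^2$ and $L(u)=\{u(2K-K*K)(u)\}'$. Differentiation gives
$$Q_f(h):=hB_f'(h)=\int(L_h*f)f=\mathrm E\,L_h(X_1-X_2).$$
The difficulty of the problem is measured by
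$$\sigma_n^2(f)=\frac{4\,\mathrm{Var}\{(L_{h_0}*f)(X_1)\}}{\lambda^2\,n\,Q_f(h_0)^2}. \tag{2}$$
To evaluate it, let $P_\beta(u)=\max(u,0)^\beta$ and
$$I_\beta=\int(K*P_\beta-P_\beta)^2\quad(\beta<3/2),\qquad J_\beta=\int(L*P_\beta)^2P_\beta\quad(\beta<7/3).$$

**Proposition 1.** *For $f\in\mathcal F_{\beta,s}$,*
$$\sigma_n^2(f)\sim\begin{cases}
\dfrac{\mu_3J_\beta}{(\beta+1)^2k_0^{1/2}\{(2\beta+1)\mu_2I_\beta\}^{3/2}}\;n^{-1/2},&0<\beta<3/2,\\[3mm]
\dfrac{4\mu_3J_\beta}{25k_0^2}\Big(\dfrac{80k_0}{9k_2^2\mu_2}\Big)^{3/2}n^{-1/2}(\log n)^{-3/2},&\beta=3/2,\\[3mm]
\dfrac{4\mu_3J_\beta}{25k_0^2}\Big(\dfrac{k_0}{k_2^2\theta_2}\Big)^{3(\beta+1)/5}n^{-(3\beta-2)/5},&3/2<\beta<7/3,\\[3mm]
\dfrac4{125}\Big(\dfrac{56}{81}\Big)^2\dfrac{\mu_3}{\theta_2^2}\;n^{-1}\log n,&\beta=7/3,\\[3mm]
\dfrac4{25}\Big(\theta_2^{-2}\displaystyle\int_a^b(f^{(4)})^2f-1\Big)n^{-1},&\beta>7/3.
\end{cases}$$
*All five constants are finite and strictly positive.*

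Let $\mathcal N_\varepsilon(f)$ be the set of densities $g$ with $\|g-f\|_{\beta,s}\leq\varepsilon$, and let $Z$ be standard normal. By a loss we mean a bounded, continuous, nondecreasing function $\mathcal L:[0,\infty[\,\to[0,\infty[$.

**Theorem 1.** *Let $f\in\mathcal F_{\beta,s}$ and $\varepsilon>0$. Let $\hat h$ be any sequence of selectors, which may depend on $f$, $a$, $b$, $\beta$ and $s$.*

*a)* Exact bound. *For every loss $\mathcal L$,*
$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal N_\varepsilon(f)}\mathrm E_g\,\mathcal L\Big(\frac{|\hat h/h_0(g)-1|}{\sigma_n(f)}\Big)\geq\mathrm E\,\mathcal L(|Z|).$$

*b)* Insufficient interior smoothness. *If $s<s_\beta$, there is $\eta=\eta(\beta,s)>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal N_\varepsilon(f)}\mathrm P_g\big(|\hat h/h_0(g)-1|>n^\eta\sigma_n(f)\big)\geq\frac12 .$$

*Remark* 1. By truncation, part a) extends to the quadratic loss. For $\beta>7/3$ its constant is that of Fan and Marron (1992), with $f^{(4)}$ taken inside the support. For $\beta\geq7/3$ we have $s_\beta=17/4$, and part b) is a local form of the phenomenon found by Bickel and Ritov (1988) and Hall and Marron (1991). The new cases are $\beta\leq7/3$ in a) and $\beta<7/3$ in b).

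*Remark* 2. For $\beta<3/2$ the integrated squared bias comes from points within $O(h_0)$ of an endpoint. This region holds about $nh_0^{\beta+1}\asymp n^{1/2}$ observations, which explains why the rate $n^{-1/4}$ does not depend on $\beta$. Around the densities Beta$(2,2)$, Beta$(3,3)$ and Beta$(4,4)$ the rates are $n^{-1/4}$, $n^{-2/5}$ and $n^{-1/2}$. These are local minimax rates, so they do not exclude faster convergence in narrower models, such as the beta family itself.

## 3 A selector that attains the bound

The bandwidth $h_0$ nearly solves $nhQ_f(h)=k_0$. Replacing $Q_f(h)$ by its unbiased estimator
$$U(h)=\frac1{n(n-1)}\sum_{i\neq j}L_h(X_i-X_j)$$
essentially gives cross-validation, whose excess variance comes from high frequencies. Chiu (1991) and Hall et al. (1992) reduce this variance by damping those frequencies everywhere. We keep them near the sample extremes, where they carry the singularity and where the noise is small because $f$ is small. Related ideas appear in Cai and Low (2005), who retain selected fine-scale coefficients when estimating a quadratic functional, and in Patschkowski and Rohde (2016), who exploit low noise in regions of low density.

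We need two preliminary statistics. Let $\tilde h$ be the smallest $h\in\{2^j/n:j\geq0\}$ such that $nhU(h)\geq k_0$. With $X_{(1)}<\dots<X_{(n)}$ the ordered sample, put
$$S=\min\{X_{(2)}-X_{(1)},\ X_{(n)}-X_{(n-1)},\ n^{-3/10}\},\qquad \varepsilon_n=(\log n)^{-1/2}.$$
Let $\hat\gamma$ be the smallest positive integer multiple of $\varepsilon_n$ that is at least $\log n/\log(1/S)-1+\varepsilon_n$.

Fix a real, even Schwartz function $W$ whose Fourier transform $\phi_W$ is supported in $\{1/2\leq|t|\leq2\}$ and satisfies $\sum_w\phi_W(wt)^2=1$ for $t\neq0$. Here and below, sums over $w$ run over $\{2^j:j\in\mathbb Z\}$. Define
$$\delta(w)=\big\{n\,\tilde h^{3\hat\gamma+2}\max(1,w/\tilde h)^9\big\}^{1/(2\hat\gamma+1)},$$
$$A_w=\{z:\ z\leq X_{(1)}+\delta(w)\ \text{ or }\ z\geq X_{(n)}-\delta(w)\},$$
$$H_h(x,y)=\sum_w\int_{A_w}W_w(z-x)\,(L_h*W_w)(z-y)\,dz . \tag{3}$$
If every $A_w$ were $\mathbb R$, then (3) would equal $L_h(x-y)$. Finally, put
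$$\hat Q(h)=\frac1{(n-2)(n-3)}\sum_{2\leq i\neq j\leq n-1}H_h(X_{(i)},X_{(j)}),$$
and let $\hat h_*$ be the smallest solution of $nh\hat Q(h)=k_0$ in $[\tilde h/8,8\tilde h]$. If any of these quantities is undefined, set $\hat h_*=1$.

**Theorem 2.** *Let $f\in\mathcal F_{\beta,s}$ with $s>s_\beta$. If the sample comes from a density $g_n$ and $\|g_n-f\|_{\beta,s}\to0$, then*
$$\frac1{\sigma_n(f)}\Big(\frac{\hat h_*}{h_0(g_n)}-1\Big)\xrightarrow{d}N(0,1).$$
*Consequently, for every loss $\mathcal L$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal N_\varepsilon(f)}\mathrm E_g\,\mathcal L\Big(\frac{|\hat h_*/h_0(g)-1|}{\sigma_n(f)}\Big)=\mathrm E\,\mathcal L(|Z|).$$

*Remark* 3. Locally uniform root-$n$ selection is therefore possible if $\beta>7/3$ and $s>17/4$, and impossible if $\beta\leq7/3$ or $s<17/4$. We do not settle whether the bound is attainable when $s=s_\beta$. The selector $\hat h_*$ serves to prove sharpness, and we make no claim about its finite sample behaviour.

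## 4 Comparison with the Fourier series based selectors

Take a fixed reference interval of length $l$ that contains $[a,b]$. Let $\xi_\ell=2\pi\ell/l$, and let $\tilde\phi$ be the sample characteristic function. Tenreiro's selectors $\hat h_{1,m}$ and $\hat h_{2,m}$ are obtained by replacing $\theta_r$ in (1) with
$$\hat\theta_{r,m}=\sum_{\ell=1}^m\xi_\ell^{2r}\hat c_\ell,\qquad \hat c_\ell=\frac2l\,\frac{n|\tilde\phi(\xi_\ell)|^2-1}{n-1}.$$
We take $\beta>5/2$, so that both functionals in (1) are finite.

**Theorem 3.** *Let $f\in\mathcal F_{\beta,s}$ with $5/2<\beta<15/4$, $s>17/4$ and $\kappa_a+\kappa_b>0$.*

*a)* Deterministic number of terms. *If $m\to\infty$ and $m^5/n\to0$, then for some $c>0$,*
$$\liminf_{n\to\infty}\mathrm P\big(|\hat h_{2,m}/h_0-1|\geq c\,n^{-(4\beta-6)/(4\beta+3)}\big)>0 .$$

*b)* Data-driven number of terms. *Suppose that $\hat m\xrightarrow{p}\infty$ and $\mathrm P(\hat m\leq C_0n^{1/10})\to1$ for some $C_0$. Then for some $c,C>0$,*
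$$\mathrm P\big(c\,\hat m^{3-2\beta}\leq\hat h_{2,\hat m}/h_0-1\leq C\,\hat m^{3-2\beta}\big)\to1 .$$
*If $\beta<7/2$, the same holds for $\hat h_{1,\hat m}$.*

In both parts the error is larger than $n^{-1/2}$ by a power of $n$, whereas $\hat h_*$ attains the Fan–Marron bound at the same densities. Part b) covers every number of terms for which Tenreiro's theorem gives the root-$n$ rate.

His test densities 1, 2, 3, 5, 7 and 8 have $\beta=3$. For them the bound in a) is $n^{-2/5}$. The selectors he implements have $\hat m\asymp n^{1/11}$, so their relative error has exact order $n^{-3/11}$. These asymptotic statements do not conflict with the good performance he observed for $n\leq400$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants, and $\phi_\Omega(t)=\int e^{itx}\Omega(x)\,dx$. We write $g\to f$ when $g$ is a density and $\|g-f\|_{\beta,s}\to0$. Let $D=h\,\partial/\partial h$. Then $D\Omega_h=\dot\Omega_h$, where $\dot\Omega(u)=-(u\Omega(u))'$.

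A *filter of order $q$* is a Schwartz function plus a multiple of the unit mass at zero, with vanishing moments of orders $0,\dots,q-1$. Thus $K$ minus the unit mass, $\dot K$ and $\ddot K$ have order 2. Since
$$\phi_L(t)=t\,\frac{d}{dt}\{1-\phi_K(t)\}^2=k_2^2t^4-\tfrac14k_2k_4t^6+O(t^8), \tag{4}$$
the functions $L$, $\dot L$ and $\ddot L$ have order 4.

### 5.1 Preliminary results and proof of Proposition 1

The first estimate is of a type familiar in wavelet analysis (Jaffard 1991).

**Lemma 1.** *If $\Omega$ is a filter of order $q$ and $0<\beta\leq\nu\leq\min(s,q)$, then*
$$|\Omega_w*g(x)|\leq C\|g\|_{\beta,s}\,w^\nu(d(x)+w)^{\beta-\nu},\qquad x\in\mathbb R,\ w>0 .$$
*For $x\notin\,]a,b[$ this holds for every $\nu\geq\beta$. The constant is uniform over bounded sets of Schwartz functions.*

**Proof.** Let $\|g\|_{\beta,s}=1$. If $d(x)\leq w$, integrate the bound $|g(y)|\leq(w+|y-x|)^\beta$.

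If $d(x)>w$, let $T$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil\nu\rceil-1$; it is zero if $x\notin[a,b]$. Then
$$|g(y)-T(y)|\leq C|y-x|^\nu d(x)^{\beta-\nu},\qquad y\in\mathbb R. \tag{5}$$
For $|y-x|\leq d(x)/2$ this is Taylor's theorem. For other $y$, the value $g(y)$ and each term of $T(y)$ satisfy the bound separately. Since $\Omega_w*T=0$, integrating (5) proves the lemma. □

In the remaining proofs $f\in\mathcal F_{\beta,s}$. In particular, $2s>3\gamma+1$.

**Lemma 2.** *Let $(q,j,\beta_q)$ be $(2,0,3/2)$ or $(4,1,7/3)$. Let $\Omega$ be a filter of order $q$, and put $\omega=\int u^q\Omega(u)\,du/q!$. As $h\to0$ and $g\to f$,*
$$\int(\Omega_h*g)^2g^j=\begin{cases}
\big\{\mu_{2+j}\int(\Omega*P_\beta)^2P_\beta^j+o(1)\big\}\,h^{(2+j)\beta+1},&\beta<\beta_q,\\[1mm]
\big\{\mu_{2+j}\,\omega^2P_\beta^{(q)}(1)^2+o(1)\big\}\,h^{2q}\log(1/h),&\beta=\beta_q,\\[1mm]
\big\{\omega^2\int_a^b(f^{(q)})^2f^j+o(1)\big\}\,h^{2q},&\beta>\beta_q,
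\end{cases}$$
*where zeroth powers equal one.*

**Proof.** Note that $(2+j)\beta_q+1=2q$.

Let $\beta<\beta_q$. Split the integral at $(a+b)/2$ and put $x=a+hu$ in the left part. We have $h^{-\beta}g(a+hu)\to\kappa_aP_\beta(u)$, with the bound $C|u|^\beta$. Hence $h^{-\beta}\Omega_h*g(a+hu)\to\kappa_a\,\Omega*P_\beta(u)$. By Lemma 1 with $\nu=\min(s,q)$, the rescaled integrand is at most $C(1+|u|)^{(2+j)\beta-2\nu}$, which is integrable. Dominated convergence applies, and the right part is treated in the same way.

Now let $\beta\geq\beta_q$, so that $s>q$. The complement of $]a,b[$ contributes nothing if $j=1$, and $O(h^{2\beta+1})$ if $j=0$. For $a<x<b$, inequality (5) with $\nu=\min(s,q+1)$ gives
$$\Omega_h*g(x)=\omega h^qg^{(q)}(x)+O(h^\nu d(x)^{\beta-\nu}). \tag{6}$$
If $\beta>\beta_q$, Lemma 1 gives $h^{-q}|\Omega_h*g|\leq Cd^{\min(\beta,q)-q}$. The result follows from (6) by dominated convergence.

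If $\beta=\beta_q$, use Lemma 1 where $d<h$ and (6) elsewhere. The integral becomes
$$\omega^2h^{2q}\int_{a+h}^{b-h}(g^{(q)})^2g^j+O(h^{2q}).$$
The functions $v\mapsto t^{-\beta}g(a+tv)$ are bounded in the Hölder norm of order $s$ on $[1/2,3/2]$. They converge to $\kappa_av^\beta$ as $t\to0$ and $g\to f$. By the Arzelà–Ascoli theorem their $q$th derivatives also converge, so $t^{q-\beta}g^{(q)}(a+t)\to\kappa_aP_\beta^{(q)}(1)$. The same argument applies at $b$, and integration completes the proof. □

Write $h_n=h_0(f)$ and $\Psi_g(h)=nhQ_g(h)/k_0$.

**Lemma 3.** *As $h\to0$ and $g\to f$,*
$$Q_g(h)\sim(\lambda-1)B_f(h),\qquad D\log\Psi_g(h)\to\lambda .$$
*As $n\to\infty$ and $g\to f$, we have $h_0(g)\to0$, $\Psi_g(h_0(g))=1+o(n^{-1/2})$ and*
$$\log\frac{h_0(g)}{h_n}=-\frac{1+o(1)}{\lambda}\,\log\frac{Q_g(h_n)}{Q_f(h_n)}+o(n^{-1/2}). \tag{7}$$

**Proof.** We have
$$DB_g=2\langle K_h*g-g,\dot K_h*g\rangle,\qquad D^2B_g=2\|\dot K_h*g\|_2^2+2\langle K_h*g-g,\ddot K_h*g\rangle .$$
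By Lemma 2 and polarization, $D^iB_g(h)=(C_i+o(1))h^{\lambda-1}$ for $i=0,1,2$, with an extra factor $\log(1/h)$ when $\beta=3/2$. Here $C_0>0$; for $\beta<3/2$ this follows from $K*P_\beta(0)>0=P_\beta(0)$. Integrating with respect to $dh/h$ from zero gives $C_i=(\lambda-1)C_{i-1}$. This proves the first two assertions.

The mean integrated square error equals
$$\frac{k_0}{nh}+B_g(h)-\frac1n\|K_h*g\|_2^2 .$$
It is at least $B_g(h)$, and its infimum tends to zero. Moreover $B_g^{1/2}\geq B_f^{1/2}-2\|g-f\|_2$, and $B_f$ is bounded away from zero on each interval $[t,\infty[$ with $t>0$. Thus minimizers eventually exist and tend to zero.

At a minimizer $h$, the first order condition reads
$$\Psi_g(h)=1+2k_0^{-1}h\,\langle K_h*g,\dot K_h*g\rangle=1+O\big(hB_f(h)^{1/2}\big).$$
Hence $B_f(h)\asymp1/(nh)$, and the remainder is $O((h/n)^{1/2})$. Integrating $D\log\Psi_g$ between $h_n$ and $h_0(g)$ gives (7). □

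**Proof of Proposition 1.** Put $V_n=\mathrm{Var}\{(L_{h_n}*f)(X_1)\}$. By Lemmas 2 and 3, $Q_f(h)$ is equivalent to
$$(2\beta+1)\mu_2I_\beta h^{2\beta+1},\qquad \tfrac9{16}k_2^2\mu_2h^4\log(1/h),\qquad k_2^2\theta_2h^4$$
for $\beta<3/2$, $\beta=3/2$ and $\beta>3/2$, respectively. Together with $nh_nQ_f(h_n)\to k_0$, this determines $h_n$ up to equivalence.

Lemma 2 with $\Omega=L$ and $\omega=k_2^2$ evaluates $V_n+Q_f(h_n)^2$. The second term is negligible when $\beta\leq7/3$, and $P_{7/3}^{(4)}(1)=-56/81$. Substitution in (2) gives the five formulas, once the constants are shown to be positive.

For $\beta<7/3$, the function $\Lambda=L*P_\beta$ and its derivative are bounded and integrable, and
$$\phi_\Lambda(t)=\Gamma(\beta+1)(-it)^{-\beta-1}\phi_L(t).$$
If $J_\beta=0$, then $\Lambda$ vanishes on $]0,\infty[$, so $\Lambda*\Lambda$ and its derivative vanish at zero. By Fourier inversion these two numbers are nonzero multiples of $\cos\pi\beta$ and $\sin\pi\beta$. This is impossible.

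For $\beta>7/3$, the proof of Lemma 2 shows that $h^{-4}L_h*f\to k_2^2f^{(4)}$ in $L_2(f)$. Hence $\mathrm Ef^{(4)}(X_1)=\theta_2$. If the last constant were zero, we would have $f^{(4)}=\theta_2$ on $\{f>0\}$. Since $f\in C^2(\mathbb R)$, on each component $]x_0,x_1[$ of this set we would have
$$f(x)=\theta_2(x-x_0)^2(x-x_1)^2/24 .$$
Then $f''(x_1)=\theta_2(x_1-x_0)^2/12>0$, so another component of the same length starts at $x_1$. Repeating this contradicts the compactness of the support. □

We write $\sigma_n=\sigma_n(f)$ and record the following consequences:
$$ch_n^{3\gamma+1}\leq V_n\asymp\int(L_{h_n}*f)^2f\leq Ch_n^{3\gamma+1}\log n,\qquad \sigma_n^2\sim\frac{4nh_n^2V_n}{\lambda^2k_0^2}\geq\frac cn, \tag{8}$$
$$nh_n^{\gamma+1}\to\infty,\qquad (nh_n^{3\gamma+2})^{1/(2\gamma+1)}=h_n^{\chi+o(1)},\qquad \chi=\frac{\max(\gamma,3\gamma-3)}{2\gamma+1}\in\Big]0,\frac{12}{17}\Big]. \tag{9}$$

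### 5.2 Proof of Theorem 1

Write $h=h_n$ and $\psi=L_h*f$. For any square integrable $e$ put $Q_e(h)=\int(L_h*e)e$, so that
$$Q_{f+e}(h)=Q_f(h)+2\int\psi e+Q_e(h). \tag{10}$$

**Part a).** Like Fan and Marron (1992), we use a least favourable family with one parameter. We construct $v_n$ with $\int v_nf=0$ and $\int v_n^2f=1$ such that, for $e_n=n^{-1/2}v_nf$,
$$\sup_{]a,b[}|v_n|=o(\sqrt n),\quad \|e_n\|_{\beta,s}\to0,\quad Q_{e_n}(h)=o\big(\sqrt{V_n/n}\big),\quad \int\psi v_nf\sim\varrho\sqrt{V_n}, \tag{11}$$
where $\varrho\leq1$ is as close to one as we wish.

If $\beta>7/3$, approximate $f^{(4)}$ in $L_2(f)$ by a function in $C_c^\infty(]a,b[)$. Let $v_n$ be that function, centred and normalized; it does not depend on $n$. By (4), $|Q_{e_n}(h)|\leq Ch^4\|e_n''\|_2^2=O(h^4/n)$, and (11) follows.

If $\beta\leq7/3$, choose $f^*$ that vanishes outside $]a,b[$, is infinitely differentiable inside, and equals $\kappa_a(x-a)^\beta$ near $a$ and $\kappa_b(b-x)^\beta$ near $b$. Let $v_n$ be $\psi^*=L_h*f^*$, centred and normalized. The endpoint limits of $f-f^*$ are zero, so the proof of Lemma 2 gives $\int(\psi-\psi^*)^2f=o(V_n)$. Thus the last condition in (11) holds with $\varrho=1$.

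Since $L^{(k)}$ has order $4+k$, Lemma 1 gives
$$d^k|(\psi^*)^{(k)}|\leq C_kh^4(d+h)^{\beta-4},\qquad k\geq0.$$
Let $\beta'$ be either $\beta$ or $\min(\beta,1)$. As $2\beta-\beta'<4$, the quantities $d^{\beta-\beta'+k}|(\psi^*)^{(k)}|$ and $|\int\psi^*f|$ are $O(h^{2\beta-\beta'})$. Leibniz' rule then yields
$$\|e_n\|_{\beta',s}\leq Ch^{2\beta-\beta'}(nV_n)^{-1/2}.$$
For $\beta'=\beta$ this bound is $O((nh^{\beta+1})^{-1/2})=o(1)$, and it also bounds $n^{-1/2}\sup|v_n|$. For $\beta'=\min(\beta,1)$, apply Lemma 1 to $Q_e(h)=2\langle K_h*e-e,\dot K_h*e\rangle$ to obtain
$$|Q_{e_n}(h)|\leq C\|e_n\|_{\beta',s}^2\,h^{2\beta'+1}\leq Ch^\beta/n=o\big(\sqrt{V_n/n}\big).$$
This proves (11).

For bounded $u$ and large $n$, the function $g_u=f+ue_n$ belongs to $\mathcal N_\varepsilon(f)$. By (7), (10) and (11), uniformly in bounded $u$,
$$h_0(g_u)/h_n=1-(\varrho u+o(1))\sigma_n .$$
Under $f$, the log likelihood ratio of $g_u$ to $f$ is
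$$un^{-1/2}\sum_iv_n(X_i)-u^2/2+o_p(1),$$
and the normalized sum is asymptotically $N(0,1)$ by Lindeberg's theorem.

For a family with this expansion, the local asymptotic minimax theorem (Hájek 1972; Ibragimov and Has'minskii 1981, Section II.12) states that, for all statistics $T_n$ and every loss,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\leq M}\mathrm E_{g_u}\mathcal L(|T_n-u|)\geq\mathrm E\,\mathcal L(|Z|).$$
Take $T_n=(1-\hat h/h_n)/(\varrho\sigma_n)$. Then
$$|\hat h/h_0(g_u)-1|/\sigma_n=(\varrho+o(1))\,|T_n-u+o(1)|,$$
with deterministic remainders. We obtain the lower bound $\mathrm E\,\mathcal L(\varrho|Z|)$, and we let $\varrho\to1$.

**Part b).** We use perturbations with random signs, as in Bickel and Ritov (1988), placed at a suitable distance from the endpoint. Fix a small $t>0$, and choose $\delta$ and $w$ so that
$$\delta^{2\gamma+1}(h/w)^9=nh^{3\gamma+2-4t},$$
in one of the following ways.

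- If $\beta<7/3$, assume without loss of generality that $\kappa_a>0$. Take $w=Rh$ with $R$ a large constant, and $I=[a+\delta,a+2\delta]$. By (9), $\delta\to0$ when $t$ is small.
- If $\beta\geq7/3$, take for $I$ a fixed compact subinterval of $]a,b[$ on which $f>0$, and for $\delta$ its length.

In both cases $d\asymp\delta$ and $f\asymp\delta^\gamma$ on $I$. Also $w\geq Rh$ and $w/\delta\leq h^{1/4}$ for large $n$.

Take a nonzero $\zeta\in C_c^\infty(]0,1[)$ with $\int\zeta=0$, and $N=\lfloor\delta/w\rfloor$ disjoint intervals $]x_k,x_k+w[$ in $I$. With independent uniform signs $\epsilon_k$, put
$$e=\sum_{k=1}^N\epsilon_k\zeta_k,\qquad \zeta_k(x)=A\,\zeta\Big(\frac{x-x_k}w\Big),\qquad A^2=h^tn^{-1}\delta^{\gamma-1/2}w^{-1/2}.$$
Then
$$\|e\|_{\beta,s}^2\leq CA^2\delta^{-2\gamma}(\delta/w)^{2s}=Ch^{-3t}(w/h)^{7-3\gamma}(w/\delta)^{2(s_\beta-s)}.$$
The factor $(w/h)^{7-3\gamma}$ is constant in both cases, so this bound tends to zero when $t$ is small. It follows that $|e|\leq f$ and $f+e\in\mathcal N_\varepsilon(f)$ for large $n$.

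Let $z_k=n\int\zeta_k^2/f$. Then $\sum z_k^2\leq Ch^{2t}\to0$. The $\chi^2$ divergence of the mixture of the sample laws under $f+e$ from the sample law under $f$ is
$$\mathrm E\Big(1+n^{-1}\sum_k\epsilon_kz_k\Big)^n-1\leq\prod_k\cosh z_k-1\to0 .$$

By the Cauchy–Schwarz inequality, the variance of $\int\psi e$ over the signs is at most
$$n^{-1}\max_kz_k\int\psi^2f=o(V_n/n).$$
By (4), $\phi_L(u)\geq k_2^2u^4-Cu^6$ for all $u$. Hence, for $R$ large,
$$Q_e(h)\geq k_2^2h^4\|e''\|_2^2-Ch^6\|e'''\|_2^2\geq c(h/w)^4A^2\delta\geq c\Delta_nQ_f(h),$$
where $\Delta_n^2=nh^{3\gamma+3-2t}\to0$. By (8), $n^\eta\sigma_n=o(\Delta_n)$ for $0<\eta<t/5$.

It follows from (7) and (10) that $h_0(f+e)\leq(1-c\Delta_n)h_n$ for a set of signs whose probability tends to one. For these signs, no bandwidth has relative error at most $n^\eta\sigma_n$ for both $f$ and $f+e$. Since the two sample laws merge in total variation, the error probability under $f$ and the average error probability under $f+e$ sum to at least $1-o(1)$. □

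### 5.3 Proof of Theorem 2

Write $g=g_n$, and let $G$ be its distribution function.

**Step 1: the tails.** We claim that
$$g\leq C\min(G,1-G)^{\gamma/(\gamma+1)}. \tag{12}$$
Let $g(x)>0$ and $t=G(x)^{1/(\gamma+1)}$. If $d(x)\leq2t$, then $g(x)\leq Ct^\gamma$. Otherwise, by (5), the Taylor polynomial $T$ at $x$ satisfies $|g-T|\leq Ct^\gamma$ on $[x-t,x]$. Equivalence of norms on polynomials of bounded degree gives
$$g(x)=T(x)\leq\frac Ct\int_{x-t}^x|T|\leq\frac{CG(x)}t+Ct^\gamma\leq Ct^\gamma .$$
The argument for $1-G$ is symmetric. By (12), the functions $G^{1/(\gamma+1)}$ and $(1-G)^{1/(\gamma+1)}$ are Lipschitz, uniformly in $n$.

**Step 2: the preliminary statistics.** The $G(X_{(i)})$ are uniform order statistics, so the Lipschitz property gives $1/S=O_p(n^{1/(\gamma+1)})$. Conversely, $S=O_p(n^{-1/(\gamma+1)})$. For $\beta>7/3$ this holds by definition. For $\beta\leq7/3$ it holds because $g\geq cd^\beta$ near one endpoint. Therefore
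$$\log n/\log(1/S)=\gamma+1+O_p(1/\log n).$$

Next, $nhU(h)/k_0$ has mean $\Psi_g(h)$. By Hoeffding's decomposition and Lemma 2, its variance for $1/n\leq h\leq4h_n$ is at most $C(nh^{3\gamma+3}\log n+h)$. The sum of these variances over the grid points in that range tends to zero. By Lemma 3, for large $n$ we have $\Psi_g\leq2/3$ on $]0,h_n/2]$ and $\Psi_g\geq3/2$ on $[2h_n,4h_n]$.

Thus, with probability tending to one,
$$h_n/2\leq\tilde h\leq4h_n,\qquad \varepsilon_n/2\leq\hat\gamma-\gamma\leq3\varepsilon_n. \tag{13}$$
Only a bounded number of grid pairs $(\tilde h,\hat\gamma)$ satisfy (13). As in Le Cam's discretization device, a union bound lets us treat this pair as deterministic when bounding remainders.

**Step 3: a deterministic interval.** Fix $M>0$. In the definition of $A_w$, replace $[X_{(1)},X_{(n)}]$ by a deterministic interval $I\subset[a,b]$ with $\int_{I^c}g\leq M/n$. Compute $\hat Q$ from $n-2$ independent observations $Y_i$ with density $g$. All bounds below are uniform in $I$ and in $h\in\mathcal H=[h_n/16,32h_n]$.

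Let $d_I(x)$ be the distance from $x$ to $I^c$. Then $d_I\leq d$ and $A_w=\{d_I\leq\delta(w)\}$. By Step 1 and (9), for large $n$,
$$g\leq C(d_I+h)^\gamma,\qquad \int_{I^c}g\leq h^{\gamma+1}. \tag{14}$$

Put $\tau=(h_n^{3\gamma+1}/n)^{1/2}$, $t=\hat\gamma-\gamma$, $u=\max(1,w/h)$ and $\delta=\delta(w)$. By (9), and since $9/(2\hat\gamma+1)>1$,
$$\max(w,h)/\delta\leq h^{1/4},\qquad \delta^{2\gamma+1}\asymp nh^{3\gamma+2}u^9(h^3/\delta^2)^t. \tag{15}$$
The last factor is always at most $h^t$. It is at least $ch^{3t}$ when $\delta\leq b-a$.

Let $\rho_w=\min\{(w/h)^4,(h/w)^4\}$. By (4) and the rapid decay of $\phi_L$, we can write $L_h*W_w=\rho_w\Omega_w$, where $\Omega$ ranges over a bounded set of Schwartz functions with all moments zero. In particular, the series (3) converges uniformly. Since $d>\delta$ outside $A_w$, Lemma 1 gives
$$|W_w*g|+\rho_w^{-1}|L_h*W_w*g|\leq Cw^s(d+\delta)^{\gamma-s}\quad\text{on }A_w^c. \tag{16}$$

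The difference $L_h(x-y)-H_h(x,y)$ is given by (3) with $A_w^c$ in place of $A_w$. Only scales with $\delta\leq b-a$ contribute to it, and $O(\log n)$ of these exceed $h$. The sums in the next two paragraphs run over the contributing scales. In each, the terms with $w<h$ decrease geometrically.

*The bias.* By (15) and (16),
$$|\mathrm EH_h(Y_1,Y_2)-Q_g(h)|\leq C\sum_w\rho_ww^{2s}\delta^{2\gamma+1-2s}\leq Ch^{(s-s_\beta)/2}\sum_w\rho_ww^{3\gamma+3/2}\delta^{-\gamma-1/2}.$$
For $w\geq h$ the last summand is at most $C\tau h^{-3t/2}u^{3\gamma-7}\leq C\tau h^{-3t/2}$. Since $s>s_\beta$ and $t\to0$, the bias is $o(\tau)$.

*The linear terms.* Each of $\mathrm EH_h(x,Y_1)$ and $\mathrm EH_h(Y_1,x)$ differs from $L_h*g(x)$ by at most
$$C\sum_w\rho_ww^s(d(x)+\delta)^{\gamma-s}.$$
Indeed, convolution with a rapidly decreasing kernel of scale $w\leq\delta$ preserves the bound in (16). As $g\leq Cd^\gamma$, the $L_2(g)$ norm of this sum is at most
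$$C\sum_w\rho_ww^{(3\gamma+1)/2}(w/\delta)^{s-(3\gamma+1)/2}\leq Ch^{(3\gamma+1)/2+1/16}\log n=o(\sqrt n\,\tau).$$
Here we used $(3\gamma+1)/2\leq4$ and $s-(3\gamma+1)/2>1/4$.

*The degenerate term.* Let $H_{h,w}$ be the term of scale $w$ in (3). For $z\in A_w$ we have $1+d_I(x)/\delta\leq2(1+|z-x|/w)$. Hence, for any fixed $N$,
$$|H_{h,w}(x,y)|\leq C\rho_ww^{-1}(1+|x-y|/w)^{-N}(1+d_I(x)/\delta)^{-N}.$$
Integrating first in $y$ and then in $x$, and using (14), gives
$$\mathrm EH_{h,w}(Y_1,Y_2)^2\leq C\rho_w^2w^{-1}\delta^{2\gamma+1}\leq Cn^2\tau^2h^t\min(1,w/h)^7 .$$
For $w>1$ we use instead $|H_{h,w}|\leq Ch^4w^{-5}$. Summing over all scales, we obtain
$$\{\mathrm EH_h(Y_1,Y_2)^2\}^{1/2}\leq Cn\tau h^{t/2}\log n+Ch^4=o(n\tau),$$
because $t\geq\varepsilon_n/2$.

Hoeffding's decomposition now gives
$$\hat Q(h)-Q_g(h)=\frac2{n-2}\sum_i\{L_h*g(Y_i)-Q_g(h)\}+R(h),\qquad \mathrm ER(h)^2=o(\tau^2). \tag{17}$$
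The sets $A_w$ do not depend on $h$, so applying $D$ only replaces $L$ by $\dot L$. The same bound therefore holds for $DR$ and $D^2R$. Any continuously differentiable function $F$ satisfies
$$\sup_{\mathcal H}|F|\leq C\int_{\mathcal H}(|F|+|DF|)\,\frac{dh}h. \tag{18}$$
Consequently $\sup_{\mathcal H}(|R|+|DR|)=o_p(\tau)$.

**Step 4: conclusion.** Given $I=[X_{(1)},X_{(n)}]$, the remaining observations, in random order, have the law of $Y_1,\dots,Y_{n-2}$ conditioned to lie in $I$. If $\int_{I^c}g\leq M/n$, the conditioning event has probability at least $(1-M/n)^{n-2}$, which stays away from zero. Since $n\int_{I^c}g=O_p(1)$, the bound $\sup_{\mathcal H}(|R|+|DR|)=o_p(\tau)$ also holds for the statistic of Section 3.

By Lemma 1, $\sup|L_h*g|\leq Ch^\gamma=o(n\tau)$, and likewise for $\dot L$. We may therefore restore the two extreme observations to the sum in (17). By Lemma 2 and (18), the resulting linear term and its $D$-derivative are $O_p(\sqrt{V_n/n})$, uniformly on $\mathcal H$. At $h=h_0(g)$ this term has variance equivalent to $4V_n/n$, and it satisfies Lindeberg's condition because $h^\gamma=o(\sqrt{nV_n})$.

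Let $\hat\Psi(h)=nh\hat Q(h)/k_0$. By Lemma 3 and (8), uniformly on $\mathcal H$,
$$\hat\Psi(h)=(h/h_n)^\lambda+o_p(1),\qquad D\hat\Psi(h)=\lambda(h/h_n)^\lambda+o_p(1),$$
and
$$\frac{\hat\Psi(h_0(g))-1}{\lambda\sigma_n}\xrightarrow{d}N(0,1).$$
Thus, with probability tending to one, $\hat\Psi=1$ has exactly one solution in $[\tilde h/8,8\tilde h]$, and $\hat h_*/h_n\xrightarrow{p}1$. The mean value theorem gives
$$\log\frac{\hat h_*}{h_0(g)}=-\frac{\hat\Psi(h_0(g))-1}{\lambda+o_p(1)} .$$
This proves the first assertion. The second follows by a diagonal argument, since the sequence $g_n\to f$ was arbitrary. □

### 5.4 Proof of Theorem 3

Put $c_\ell=\mathrm E\hat c_\ell$, $\theta_{r,m}=\mathrm E\hat\theta_{r,m}$, $b_m=m^{3-2\beta}$ and $r_n=n^{-(4\beta-6)/(4\beta+3)}$. Let $\bar f$ be the $l$-periodic extension of $f$ from the reference interval. We first show that
$$t_m:=\sum_{\ell>m}c_\ell\asymp m^{-2\beta-1}. \tag{19}$$

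Since $s>\beta+1/2$, Lemma 1 gives $\|W_w*f\|_2^2\leq Cw^{2\beta+1}$. For $w\leq1$ it gives the same bound for $W_w*\bar f$ over one period. Summing over $w\leq2/\xi_m$ proves the upper bound in (19).

For the lower bound, assume without loss of generality that $\kappa_a>0$. The functions $m^\beta\bar f(a+u/m)$ are bounded by $C|u|^\beta$ and converge to
$$P(u)=\kappa_aP_\beta(u)+\kappa'P_\beta(-u),\qquad \kappa'\in\{0,\kappa_b\}.$$
As $\beta$ is not an even integer, $P$ is not a polynomial. Its Fourier transform is therefore not supported at zero. By homogeneity there is a Schwartz function $\zeta$ with $\phi_\zeta=0$ on $[-\xi_1,\xi_1]$ and $\int P\zeta\neq0$. Subtracting from $\bar f$ its Fourier sum of order $m$ leaves $\int\bar f(a+u/m)\zeta(u)\,du$ unchanged. Hence, by the Cauchy–Schwarz inequality, for large $m$,
$$cm^{-\beta}\leq\Big|\int\bar f(a+u/m)\zeta(u)\,du\Big|\leq C(mt_m)^{1/2}.$$
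This proves (19). It follows that
$$\theta_2-\theta_{2,m}\asymp b_m,\qquad \theta_3-\theta_{3,m}=O(m^2b_m).$$

The bound on $W_w*f$ also shows that $\int|t|^{4+\nu}|\phi_f(t)|^2dt<\infty$ for $2<\nu<\min(4,2\beta-3)$. By (4),
$$Q_f(h)=k_2^2\theta_2h^4-\tfrac14k_2k_4\theta_3h^6+O(h^{4+\nu}).$$
Lemma 3 then gives $h_2/h_0-1=O(n^{-\nu/5})+o(n^{-1/2})$, which is $o(r_n)$ for $\nu$ near its upper limit. Thus, whenever $\hat\theta_2\xrightarrow{p}\theta_2$ and $n^{-2/5}\hat\theta_3\xrightarrow{p}0$, the corresponding plug-in bandwidth satisfies
$$\frac{\hat h_2}{h_0}-1=(1+o_p(1))\frac{\theta_2-\hat\theta_2}{5\theta_2}+O_p\big(n^{-2/5}|\hat\theta_3-\theta_3|\big)+o(r_n). \tag{20}$$

**Part a).** Let $v_m=m^{9/2}/n$, so that $b_m+v_m\geq r_n$. The estimator $\hat\theta_{2,m}$ is a U-statistic with kernel $T(x-y)$, where
$$T(x)=\frac2l\sum_{\ell\leq m}\xi_\ell^4\cos(\xi_\ell x).$$
By (19) and $\beta<15/4$, its linear part has variance at most
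$$Cn^{-1}\sum_{\ell\leq m}\ell^8c_\ell=o(b_mv_m).$$

We have $|T|\leq Cm^5$ everywhere and $T\geq cm^5$ on $|x|\leq c/m$. The density of $X_1-X_2$ is bounded, and it is positive near zero. With Parseval's identity this gives $\mathrm ET(X_1-X_2)^2\asymp m^9$. The projections of the kernel have second moment $o(m^9)$, so the degenerate part $Z_n$ satisfies $\mathrm EZ_n^2\asymp v_m^2$.

In the expansion of $\mathrm EZ_n^4$, a nonzero term involves at most four indices. Terms with four indices are two disjoint repeated pairs or a cycle, and each is $O(m^{18})$ by the Cauchy–Schwarz inequality. Each of the other $O(n^3)$ terms is $O(m^{19})$. Hence $\mathrm EZ_n^4=O(v_m^4)$.

The bounds on the bias and standard deviation of $\hat\theta_{3,m}$ are at most $Cm^2$ times those for $\hat\theta_{2,m}$, and $n^{-2/5}m^2\to0$. By (20),
$$\hat h_{2,m}/h_0-1=Y_n/(5\theta_2)+o_p(b_m+v_m),\qquad Y_n=\theta_2-\theta_{2,m}-Z_n .$$
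Here $\mathrm EY_n^2\asymp(b_m+v_m)^2$ and $\mathrm EY_n^4=O((b_m+v_m)^4)$. The Paley–Zygmund inequality proves a).

**Part b).** Let $M=\lceil C_0n^{1/10}\rceil$. We have $\mathrm E|\hat c_\ell-c_\ell|\leq C\{n^{-1}+(c_\ell/n)^{1/2}\}$. Applying (19) on dyadic blocks gives
$$\max_{m\leq M}|\hat\theta_{2,m}-\theta_{2,m}|\leq\sum_{\ell\leq M}\xi_\ell^4|\hat c_\ell-c_\ell|=O_p\big(M^5/n+M^{4-\beta}/\sqrt n\big)=o_p(b_M),$$
because $M^{2\beta+2}=o(n)$. The corresponding maximum for $\hat\theta_{3,m}$ is $o_p(M^2b_M)$. As $r_n=o(b_M)$, equation (20) yields
$$\hat h_{2,\hat m}/h_0-1=(1+o_p(1))\,\frac{\theta_2-\theta_{2,\hat m}}{5\theta_2},$$
and the right side has order $b_{\hat m}$. Finally, $\hat h_{1,\hat m}/\hat h_{2,\hat m}-1=O_p(n^{-2/5})$, which is $o_p(b_M)$ when $\beta<7/2$. □
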